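# The smoothness threshold for nonanticipating coupling of independent non identically distributed observations with white noise

Claude

*Autonomous unpublished manuscript*

**Summary:** We ask when the coupling of likelihood processes between independent observations with densities $h(i/n,\cdot)$ and bivariate Gaussian white noise can be carried out without looking ahead, after an initial training period. The densities are bounded away from zero and have Hölder smoothness $\alpha\le1$ in time and $\beta>1$ in the sample variable. The error is measured on the joint law of input and output, so that no information may be discarded. If $(1+1/\alpha)(1/\alpha+1/\beta)>4$, the error of every nonanticipating coupling tends to its largest possible value. If this product is less than $4$, we construct such couplings, in both directions, with error tending to zero. Couplings which may look ahead exist as soon as $1/\alpha+1/\beta<2$.

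*AMS subject classifications:* Primary 62B15; Secondary 62G07, 62G20

*Key words and phrases:* nonparametric experiments, likelihood process, nonanticipating kernel, lower bound, Skorokhod embedding

## 1 Introduction and main result

Many Gaussian approximations of nonparametric experiments rest on a coupling of likelihood processes. Nussbaum [11] used this method for i. i. d. data, and Grama and Nussbaum [7] for regression, in both cases for smoothness above $1/2$. For i. i. d. data this bound is sharp (Brown and Zhang [3]); explicit kernels and sharp rates are given in [2] and [12]. Jähnisch and Nussbaum [8] treated the experiments

$$E_n:\quad X_1,\dots,X_n\ \text{independent},\quad X_i\sim h_i:=h(i/n,\cdot),$$

$$F_n:\quad dy(s,t)=h^{1/2}(s,t)\,ds\,dt+\tfrac12n^{-1/2}dW(s,t),\qquad (s,t)\in[0,1]^2,$$

where $W$ is a Brownian sheet. They proved asymptotic equivalence for joint smoothness above $3$, and conjectured that smoothness above $1$ is enough.

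In this model the variable $s$ is a time shared by both experiments. The $i$th observation of $F_n$ consists of the increments of $y$ over $](i-1)/n,i/n]\times[0,1]$. To carry a monitoring procedure or a stopping rule from one experiment to the other, one has to convert the observations as they arrive. The Hungarian construction in [8] does not do this, since it acts on long blocks of data at once. We show that avoiding the look-ahead has a price in smoothness, and we determine that price.

Let $0<\alpha\le1<\beta<\infty$, $M>1$ and $0<\epsilon<1$. Let $\|f|C^\beta\|$ be the usual Hölder norm on $[0,1]$, involving the derivatives of order less than $\beta$. Let $\mathcal D$ be the set of probability densities $f\ge\epsilon$ on $[0,1]$ with $\|f|C^\beta\|\le M$. The parameter space is

$$\Sigma:=\big\{h:\ h(s,\cdot)\in\mathcal D,\ \ \|h(s,\cdot)-h(s',\cdot)\|_\infty\le M|s-s'|^\alpha\ \ \forall\,s,s'\in[0,1]\big\}.$$

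Consider experiments $E=(P_h)$ and $F=(Q_h)$, each consisting of $n$ successive observations. A Markov kernel $K$ from $E$ to $F$ is *nonanticipating after* $s_0\in[0,1]$ if, for every $i\ge s_0n$, the law of the first $i$ outputs under $K(x,\cdot)$ depends only on $x_1,\dots,x_i$. Define

$$\Gamma_{s_0}(E,F):=\inf_{K,L}\ \sup_h\ \big\|P_h(dx)K(x,dy)-Q_h(dy)L(y,dx)\big\|.\tag{1.1}$$

Here $K$ is nonanticipating after $s_0$, $L$ is an arbitrary kernel, and the total variation norm takes values in $[0,2]$.

This is the quantity which a coupling of likelihood processes controls. Suppose both observations are realized on one space under a reference parameter, with likelihood ratios $\Lambda_0(h)$ and $\Lambda_1(h)$. If $K$ and $L$ are the two conditional laws, the norm in (1.1) equals $E|\Lambda_0(h)-\Lambda_1(h)|$. For $s_0=1$ there is no restriction on $K$. Taking marginals shows that Le Cam's distance satisfies $\Delta\le\Gamma_1\le\Gamma_{s_0}$. Put

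$$\kappa:=\Big(1+\frac1\alpha\Big)\Big(\frac1\alpha+\frac1\beta\Big).$$

**Theorem 1.1** *Let $0<\alpha\le1<\beta$ and $0<s_0<1$, and let $E_n$, $F_n$ be indexed by $\Sigma$.*

*(i) If $\kappa>4$, then $\Gamma_{s_0}(E_n,F_n)\to2$ and $\Gamma_{s_0}(F_n,E_n)\to2$.*

*(ii) If $\kappa<4$, then $\Gamma_{s_0}(E_n,F_n)\to0$ and $\Gamma_{s_0}(F_n,E_n)\to0$.*

The next result shows that the threshold is caused by the order of the observations.

**Theorem 1.2** *If $0<\alpha\le1<\beta$ and $1/\alpha+1/\beta<2$, then $\Gamma_1(E_n,F_n)\to0$ on $\Sigma$. In particular $\Delta(E_n,F_n)\to0$.*

**Remark 1.3** For every $\beta>1$ there is an interval of values $\alpha$ for which $\Gamma_1\to0$ and $\Gamma_{s_0}\to2$. If
$$\tfrac12<\alpha\le\tfrac{1+\sqrt{17}}8=0.6403\ldots,$$
then Theorem 1.2 applies for large $\beta$, but no $\beta$ permits a nonanticipating coupling. For $1/2<\alpha<(1+\sqrt{17})/8$ the obstruction already occurs in the regression model $h(s,t)=1+\vartheta(s)\phi(t)$ with a fixed smooth $\phi$ (Theorem 2.3 with $\beta=\infty$). This model is of the type considered in [7].

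**Remark 1.4** Suppose the data can be recovered from the output of $K$. If $L$ is the recovery map, the norm in (1.1) equals $\|P_hK-Q_h\|$. So for $\kappa>4$, every such transformation which is nonanticipating after $s_0$ produces, for some $h$, a law asymptotically singular to the white noise law. We make no claim about nonanticipating kernels which discard information and only have to match the marginal law $Q_h$. The case $\kappa=4$ is also left open.

**Remark 1.5** An isotropic Hölder class of index $\beta>1$, bounded away from zero, is contained in a class $\Sigma$ with $\alpha=1$. In that case $\kappa<4$. Thus the smoothness conjectured in [8, Remark 1.3] is sufficient even for nonanticipating couplings. The training period only serves to start a preliminary estimator.

**Remark 1.6** Comparison of filtered experiments was studied by Norberg [10]. Nonanticipating kernels are the causal couplings of transport theory; see [1], which gives rates in Donsker's theorem for couplings that are causal up to a small delay. The lower bounds in [3, 12] concern unrestricted kernels. By Theorem 1.2, bounds of that kind cannot detect the present threshold.

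Our constructions borrow several ideas. Skorokhod embedding was used for the sequential empirical process by Kiefer [9], and for asymptotic equivalence by Grama and Neumann [6]. The proof of Theorem 1.2 combines parallel martingale embeddings, as in [5], with the empirical isometries of Reiß [13]. The globalization follows [8, 11].

## 2 The local bounds

From now on we assume $1/\alpha+1/\beta<2$, so that $\alpha>1/2$. This follows from $\kappa<4$, and Section 3 shows that it is no restriction in Theorem 1.1(i). Constants $C,c>0$ do not depend on $n$, on the unknown parameter, or on the kernels. We write $a\ll b$ if $a/b=O(n^{-c})$ for some $c>0$. Let $\ell=\log n$ and

$$\gamma=n^{-1/(2+1/\alpha+1/\beta)},\qquad k=\lceil\gamma^{-1/\beta}\rceil,\qquad D=n\gamma^2,\qquad m=n^{1-1/(2\alpha)}.$$

Let $N$ be a power of two with $N\asymp n\gamma^{1/\alpha}$. Then $\gamma$ is the estimation rate, $N/n$ and $1/k$ are the two bandwidths, and $D$ is the effective dimension. A delay of $m$ observations is just detectable. Direct computation gives

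$$N\gamma^2\asymp k,\qquad DN\asymp kn,\qquad (m/n)^{2\alpha}=1/n,\qquad m\le n^{1/2},\qquad n\gamma^4\ll1,\tag{2.1}$$

$$m^2/(k^2D)\asymp\gamma^{\kappa-4}.\tag{2.2}$$

**Fact 2.1** *$\Gamma_{s_0}$ satisfies the triangle inequality. On a common sample space it is at most $\sup_h\|P_h-Q_h\|$. It vanishes in both directions if $F$ arises from $E$ by a sufficient reduction of each of its independent observations.*

For the first assertion, compose the kernels and integrate out the middle variable. For the second use identity kernels. For the third use the statistics and the conditional laws given them.

**Fact 2.2** *For independent observations with densities $g_i\ge1/2$, or with signals $g_i$ in standard white noise, replacing $(g_i)$ by another such sequence $(\tilde g_i)$ changes the law by at most $C(\sum_i\|g_i-\tilde g_i\|_2^2)^{1/2}$.*

This is the usual Hellinger bound. Its analogue for the sheet allows us to replace $h(s,\cdot)$ by $h_i$ on the $i$th strip, at cost $Cn^{1/2-\alpha}$. By Fact 2.1 we may therefore replace $F_n$ throughout by

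$$G_n:\quad dy_i(t)=h_i^{1/2}(t)dt+\tfrac12dW_i(t),\qquad i=1,\dots,n,$$

with independent Brownian motions $W_i$.

For a sequence $g=(g_i)$ of densities close to $1$, consider the local experiments

$$E_{0,n}:\ z_i\sim g_i\ \text{independent},\qquad\qquad E_{1,n}:\ dy_i(t)=(g_i(t)-1)dt+dW_i(t).$$

The signals $g_i-1$ may be exchanged for $2(g_i^{1/2}-1)$ at cost

$$Cn^{1/2}\max_i\|g_i-1\|_\infty^2.\tag{2.3}$$

The lower bound uses the following parameters. Fix a smooth $\phi$ supported in $]0,1[$ with $\int\phi=0$, $\int\phi^2=1$ and $\int\phi^3>0$. Put $\phi_c(t)=k^{1/2}\phi(kt-c+1)$ for $c=1,\dots,k$.

A *period* is an interval $]pN,(p+1)N]\subset\,]s_0n,n]$ with integer $p$. A *cell* is a pair consisting of a period and an index $c$. The number of cells is of order $D$. Let $A$ run through the dyadic subintervals of the periods, with lengths $|A|\in\{2,4,\dots,N\}$. Let $T_A$ be the symmetric tent function of height one on $A$. Define $\Theta_n$ as the set of functions

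$$h(s,t)=1+\sum_c\vartheta_c(ns)\phi_c(t),\qquad \vartheta_c=\frac1{\ell\sqrt k}\sum_A\zeta_{c,A}\Big(\frac{|A|}n\Big)^\alpha T_A,\qquad|\zeta_{c,A}|\le1.\tag{2.4}$$

These satisfy $\|h-1\|_\infty\le C\gamma/\ell$ and $\|h(s,\cdot)-1|C^\beta\|\le C/\ell$. For $\alpha<1$, summation over dyadic $q$ gives $\sum_q(q/n)^\alpha\min(1,n\delta/q)\le C\delta^\alpha$. Hence $\Theta_n\subset\Sigma$ for large $n$ in that case. The definition of $\Theta_n$ also makes sense for $\beta=\infty$, with $k=1$.

**Theorem 2.3** *Let $\alpha<1<\beta\le\infty$, $1/\alpha+1/\beta<2$, $\kappa>4$ and $s_0<1$. For the parameters $g=(h_i)$, $h\in\Theta_n$, both $\Gamma_{s_0}(E_{0,n},E_{1,n})$ and $\Gamma_{s_0}(E_{1,n},E_{0,n})$ tend to $2$.*

For the upper bounds let $\eta>0$ and $\bar\gamma=n^\eta\gamma$. Let $\mathcal G_n(\eta)$ be the set of sequences of densities with

$$\|g_i-1\|_\infty\le\bar\gamma,\qquad\|g_i|C^\beta\|\le n^\eta,\qquad\|g_i-g_j\|_\infty\le n^\eta(|i-j|/n)^\alpha.$$

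**Theorem 2.4** *Let $\alpha\le1<\beta<\infty$. For sufficiently small $\eta$, the following holds on $\mathcal G_n(\eta)$.*

*(i) If $\kappa<4$, then $\Gamma_0(E_{0,n},E_{1,n})\to0$ and $\Gamma_0(E_{1,n},E_{0,n})\to0$.*

*(ii) If $1/\alpha+1/\beta<2$, then $\Gamma_1(E_{0,n},E_{1,n})\to0$.*

## 3 Globalization

**Proof of Theorem 1.1(i):** For fixed $\beta>1$, the equation $\kappa=4$ has a root $\alpha_0<1$. At this root $1/\alpha_0+1/\beta=4/(1+1/\alpha_0)<2$. Increasing $\alpha$ only shrinks $\Sigma$. We may thus take $\alpha$ so close to $\alpha_0$ from below that Theorem 2.3 applies. The claim follows from $\Theta_n\subset\Sigma$, (2.3) and Fact 2.1. □

**Lemma 3.1** *Suppose that for all $i$ of one parity we observe $X_i$, or that for all these $i$ we observe $y_i$ from $G_n$. There are estimators $\hat h_i\in\mathcal D$, $1\le i\le n$, taking finitely many values, such that $\hat h_i$ uses only observations with index at most $\max(i,N)$, and*

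$$\|\hat h_i-h_i\|_\infty\le C\ell\gamma,\qquad\|\hat h_i-\hat h_j\|_\infty\le C\ell(|i-j|/n)^\alpha\qquad\forall\,i,j\tag{3.1}$$

*with probability tending to one uniformly over $\Sigma$.*

**Proof:** From the observations in $](p-1)N,pN]$, estimate $h_{pN}$, respectively its square root. Use the orthogonal series estimator for piecewise polynomials of degree less than $\beta$ on $k$ equal intervals. The uniform bias is $O(k^{-\beta}+(N/n)^\alpha)=O(\gamma)$.

Each coefficient is an average of $N/2$ independent variables with bounded variance, which are Gaussian or bounded by $C\sqrt k$. By Bernstein's inequality, with probability tending to one all coefficients in all blocks are within $\ell N^{-1/2}$ of their means. The uniform stochastic error is then $O(\ell\sqrt{k/N})=O(\ell\gamma)$. Let $\tilde h_p$ be the nearest element of a finite uniform $\gamma$-net of $\mathcal D$, comparing square roots in the Gaussian case.

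Put $\hat h_i=\tilde h_1$ for $i\le2N$ and $\hat h_{(p+1)N}=\tilde h_p$, and interpolate linearly in between. Since $\mathcal D$ is convex, $\hat h_i\in\mathcal D$. The first bound in (3.1) follows. For $|i-j|\le N$, the second follows from $\|\hat h_i-\hat h_j\|_\infty\le C\ell\gamma|i-j|/N$. For $|i-j|>N$ it follows from the first. □

**Proof of Theorems 1.1(ii) and 1.2:** Let $G_n^\#$ be the experiment with observations $X_i$ for even $i$ and $y_i$ for odd $i$. To compare it with $E_n$, copy the even observations and compute $\hat h_i$ from them. Let $\hat H_i$ be the distribution function of $\hat h_i$. For odd $i$, apply the invertible transformations

$$z_i=\hat H_i(X_i),\qquad y_i^*(t)=2\int_0^{\hat H_i^{-1}(t)}\hat h_i^{1/2}\,dy_i-2t.$$

Condition on the even observations. Then $z_i$ has density $g_i=(h_i/\hat h_i)\circ\hat H_i^{-1}$, and $y_i^*$ has signal $2(g_i^{1/2}-1)$ in standard white noise. The norms $\|g_i|C^\beta\|$ are bounded, and $\|\hat H_i^{-1}-\hat H_j^{-1}\|_\infty\le\epsilon^{-1}\|\hat h_i-\hat h_j\|_\infty$. So on the event (3.1), for large $n$, the sequence $(g_i)_{i\text{ odd}}$ lies in $\mathcal G_{\lceil n/2\rceil}(\eta)$.

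Apply the kernels of Theorem 2.4 and transform back. By (2.3), the conditional distance of the two joint laws tends to zero on the event (3.1). Elsewhere it is at most $2$. Since $N\le s_0n$ for large $n$, a nonanticipating local kernel gives a kernel which is nonanticipating after $s_0$. This works in either direction.

The same argument compares $G_n^\#$ with $G_n$, with the estimators computed from the odd Gaussian observations. Fact 2.1 completes the proof. □

## 4 Proofs of Theorems 2.3 and 2.4

### 4.1 The lower bound

We first show that closeness of the joint laws forces the partial sums of input and output to be close. We then construct a cubic statistic which separates the two experiments, but which a nonanticipating perturbation of that size cannot change enough.

Take any sequence of kernels $K$ from $E_{0,n}$ to $E_{1,n}$ and $L$ in the opposite direction. Assume that one of the two is nonanticipating after $s_0$. Give the $\zeta_{c,A}$ independent uniform laws on $[-1,1]$, with joint law $\Pi$. Put

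$$\mathbf P=\Pi(d\zeta)P_\zeta(dz)K(z,dy),\qquad\mathbf Q=\Pi(d\zeta)Q_\zeta(dy)L(y,dz),\qquad\boldsymbol\mu=\mathbf P\wedge\mathbf Q.$$

It suffices to prove that the total mass of $\boldsymbol\mu$ tends to zero. We write $\xi\lesssim a$ if $\boldsymbol\mu(|\xi|>\ell^Ca)\to0$ for some $C$. Such a bound may be verified under either $\mathbf P$ or $\mathbf Q$.

Let $Z_{c,i}=\phi_c(z_i)$ and $Y_{c,i}=\int\phi_c\,dy_i$. In their respective experiments both have mean $\vartheta_c(i)$. The $Y_{c,i}$ are independent normal variables with variance one, while

$$|Z_{c,i}|\le C\sqrt k,\qquad\operatorname{Var}Z_{c,i}=1+O(\gamma),\qquad E(Z_{c,i}-\vartheta_c(i))^3=\sqrt k\Big(\int\phi^3+O(\gamma)\Big).\tag{4.1}$$

The covariance matrix of $(Z_{c,i})_c$ has norm at most $\|h\|_\infty\le2$.

Of the two arrays $Z-\vartheta$ and $Y-\vartheta$, let $u$ be the one belonging to the input of the nonanticipating kernel, and let $v$ be the other. Put

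$$R_c(A)=\sum_iT_A(i)(v_{c,i}-u_{c,i}).$$

**Lemma 4.1** *We have* $\displaystyle\ \max_q\ (q/n)^{2\alpha}\sum_c\sum_{|A|=q}R_c(A)^2\lesssim k$.

**Proof:** Let $\Lambda_0,\Lambda_1$ be the likelihood ratios with respect to $\zeta=0$. The log density ratio of $\mathbf P$ to $\mathbf Q$ is, $\boldsymbol\mu$-almost everywhere, of the form $\log\Lambda_0-\log\Lambda_1-\chi(z,y)$, where $\chi$ does not depend on $\zeta$. It exceeds $\ell$ in absolute value on a set of $\boldsymbol\mu$-measure at most $2e^{-\ell}$.

We have $\log\Lambda_1=\langle\vartheta,Y\rangle-|\vartheta|^2/2$, with sums over $c$ and $i$. By Taylor expansion, under $P_\zeta$ the variable $\log\Lambda_0-\langle\vartheta,Z\rangle$ has variance $O(n\gamma^4)$ and mean

$$-\frac12|\vartheta|^2-\frac{\sqrt k}6\Big(\int\phi^3\Big)\sum_{c,i}\vartheta_c(i)^3+O(n\gamma^4).$$

Under $\Pi$, the cubic term is a sum over cells of independent symmetric variables of size $O(N\gamma^3/k)=O(\gamma)$. Its second moment is $O(D\gamma^2)=o(1)$. Therefore

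$$\boldsymbol\mu\big(|\langle\vartheta,Z-Y\rangle-\chi|>2\ell\big)\to0.\tag{4.2}$$

Fix $q$. Under $\mathbf P$, condition on $z$, $y$ and all $\zeta_{c,A}$ with $|A|\ne q$. Given $z$, the variable $y$ is independent of $\zeta$. The remaining terms of (2.4) have disjoint supports. Their coefficients are therefore conditionally independent, with densities proportional to $e^f$, where $f$ is $\log\Lambda_0$ as a function of one coefficient.

For such a coefficient put $e_i=\partial h_i(z_i)/\partial\zeta_{c,A}$. At the true value, $f'=\sum_ie_i/h_i(z_i)$ is a sum of independent centered variables under $P_\zeta$. On all of $[-1,1]$ we have $|f''|\le4\sum_ie_i^2$. Moreover

$$|e_i|\le C\gamma,\qquad\sum_iEe_i^2\le C\ell^{-2}(q/n)^{2\alpha}q/k\le C\ell^{-2}.$$

Bernstein's inequality bounds both $|\sum_ie_i/h_i(z_i)|$ and $\sum_ie_i^2$ by $1$, except with probability $Ce^{-c\ell^2}$.

Let $\Omega_q$ be the event that $\sup|f'|\le9$ for all coefficients with $|A|=q$. We have shown that $\mathbf P(\bigcap_q\Omega_q)\to1$. The event $\Omega_q$ is determined by the conditioning variables, and on it the conditional densities are bounded by $e^{18}$.

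If independent variables $\xi_j$ have densities bounded by $B$, then $\sum a_j\xi_j$ has density bounded by $\sqrt2B/(\sum a_j^2)^{1/2}$ (see [14, Theorem 1.2]). In $\langle\vartheta,Z-Y\rangle$, the squared weights of the remaining coefficients add up to

$$W_q=k^{-1}\ell^{-2}(q/n)^{2\alpha}\sum_c\sum_{|A|=q}R_c(A)^2,$$

which is a function of $(z,y)$. Hence

$$\mathbf P\big(\Omega_q,\ W_q>\ell^6,\ |\langle\vartheta,Z-Y\rangle-\chi|\le2\ell\big)\le C\ell^{-2}.$$

Sum over the $O(\ell)$ values of $q$ and use (4.2). □

Choose a power of two $w\asymp m\sqrt D$. Since $\kappa>4$, relation (2.2) gives $m\ll k\sqrt D$. We also have $k\le C\sqrt D$ and $kD/N\asymp n\gamma^4$. Thus

$$m^2/k\ll w\ll kD,\qquad k\ll w\ll N.\tag{4.3}$$

Within a cell we omit $c$ and number the observations $1,\dots,N$. For $0\le i<N$ let $\rho(i)=\sum_{i'\le i}(v_{i'}-u_{i'})$. Let $r(i)$ be $\rho(i)$ minus the mean of $\rho$ over the first quarter of $\{0,\dots,N-1\}$. Let $\bar r$ be the mean of $r$ over the last quarter.

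Adjoin to $\mathbf P$ and $\mathbf Q$ an independent variable $t_0$, uniform on $\{N/4,\dots,N/4+w-1\}$ and common to all cells. Put $t_j=t_0+jw$ and $r_j=r(t_j)$ for $0\le j\le N/(4w)$. Note that $r_j$ is known at time $t_j$, and that $t_j<3N/4$.

**Lemma 4.2** *We have* $\ \sum_{\rm cells}\bar r^2\lesssim N\ $ *and* $\ \sum_{\rm cells}\sum_jr_j^2\lesssim knm/w$.

**Proof:** Let $A=\,]a,a+q]$. Summation by parts shows that $R_c(A)$ is the difference of the means of $\rho$ over the two halves of $\{a,\dots,a+q-1\}$. Together with Parseval's identity for the Haar basis this gives, in each cell,

$$\bar r^2\le C\sum_{|A|\ge N/2}R_c(A)^2,\qquad\sum_ir(i)^2\le C\sum_A|A|\,R_c(A)^2.$$

The first claim follows from Lemma 4.1, since $k(n/N)^{2\alpha}\asymp N$.

Now sum the second inequality over the cells. By Lemma 4.1 and (2.1), the contributions of the lengths $q\ge m$ are, uniformly in $q$,
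$$\lesssim knq(m/q)^{2\alpha}\le knm.$$
For $q<m$ use $\int R_c(A)^2d\boldsymbol\mu\le Cq$, which follows from the two marginal laws. There are at most $kn/q$ pairs $(c,A)$ with $|A|=q$, so these lengths contribute at most $Cknm$ in the mean. Thus $\sum_{\rm cells}\sum_ir(i)^2\lesssim knm$. Finally, each $i$ is one of the $t_j$ with probability at most $1/w$, and Markov's inequality applies. □

For $j\ge1$ define

$$U_j=\sum_{t_{j-1}<i\le t_j}u_i,\qquad U_j^+=\sum_{t_j<i\le N}\lambda_iu_i,$$

where $\lambda_i\in[0,1]$ is the proportion of indices in the last quarter which are at least $i$. Define $V_j,V_j^+$ in the same way from $v$. Then

$$V_j-U_j=r_j-r_{j-1},\qquad V_j^+-U_j^+=\bar r-r_j.\tag{4.4}$$

The cubic statistic is

$$\Psi(u)=\sum_{\rm cells}\sum_{j\ge1}\Big[\tfrac13U_j^3-wU_j+(U_j^2-w)U_j^+\Big].$$

Put $\Xi=(knNw)^{1/2}$. By (2.1) and (4.3), $\Xi\ll k^{3/2}n$.

**Lemma 4.3** *The bounds*

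$$\max_{{\rm cells},\,j}|U_j|\lesssim\sqrt w,\qquad\sum_{\rm cells}\max_j\Big(\sum_{j'\le j}(U_{j'}^2-w)\Big)^2\lesssim knw\tag{4.5}$$

*hold, and also hold with $V$ in place of $U$. Furthermore $\Psi(Y-\vartheta)\lesssim\Xi$ and $\Psi(Z-\vartheta)-\psi\lesssim\Xi$, where $\psi=\psi(\zeta,t_0)\ge ck^{3/2}n$.*

**Proof:** Each assertion concerns one marginal law. Fix $\zeta,t_0$, and in this proof let $u$ denote either array in its own experiment.

Since $k\ll w$, Bernstein's inequality gives the first bound, and $EU_j^4\le Cw^2$. Also $|EU_j^2-w|\le C\gamma w$. By Doob's inequality, each cell contributes at most $C(Nw+\gamma^2N^2)\le CNw$ to the expectation of the second expression. This proves (4.5).

The last part of $\Psi(u)$ can be written as

$$\sum_{\rm cells}\sum_i\lambda_iu_i\sum_{j\ge1:\,t_j<i}(U_j^2-w).\tag{4.6}$$

Ordered by time, this is a martingale. The covariance matrix of $(u_{c,i})_c$ has norm at most $2$. So the preceding expectation bound shows that (4.6) has variance at most $CN\cdot knw=C\Xi^2$.

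The rest of $\Psi(u)$ is a sum of at most $n/w$ independent variables $\sum_c(U_{c,j}^3/3-wU_{c,j})$. Each has variance at most $Ckw^3$. In the Gaussian case this follows from independence in $c$. In the other case, setting $(Z_{c,i})_c$ to zero for one $i$ affects a single summand, whose index is independent of the other observations. The change has second moment at most $Ckw^2$, and the Efron–Stein inequality [4] gives the bound. The total variance is at most $Cknw^2\le C\Xi^2$.

Finally $E\Psi(u)=\frac13\sum_{\rm cells}\sum_jEU_j^3$. This is zero in the Gaussian case, and at least $ck^{3/2}n$ in the other case by (4.1). □

**Proof of Theorem 2.3:** Write $R_j=r_j-r_{j-1}$. Substituting (4.4) gives the identity $\Psi(v)-\Psi(u)=I_1-I_2+I_3+I_4$, where

$$
\begin{aligned}
I_1&=\sum_{\rm cells}\bar r\sum_j(V_j^2-w),& I_2&=\sum_{\rm cells}\sum_jr_{j-1}(U_j^2-w),\\
I_3&=\sum_{\rm cells}\sum_j(V_j^2-U_j^2)U_j^+,\quad& I_4&=\sum_{\rm cells}\sum_j\big[U_jR_j^2+\tfrac13R_j^3-(U_j+V_j)R_jr_j\big].
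\end{aligned}
$$

*Estimation of $I_1$ and $I_4$.* The Cauchy–Schwarz inequality, Lemma 4.2 and (4.5) give $I_1\lesssim\Xi$. Since $|R_j|\le|U_j|+|V_j|$, each term of $I_4$ is at most $C(|U_j|+|V_j|)(r_j^2+r_{j-1}^2)$ in absolute value. Hence $I_4\lesssim knm/\sqrt w$.

*Estimation of $I_2$ and $I_3$.* This is the only step which uses nonanticipation. Work under that one of $\mathbf P,\mathbf Q$ which is built from the nonanticipating kernel, and fix $\zeta,t_0$. At each time after $s_0n$, the future inputs are independent of the past of both input and output.

For a martingale transform $S$ with predictable variation $\langle S\rangle$, stopping shows that the event $\{|S|>\ell a,\ \langle S\rangle\le a^2\}$ has probability at most $\ell^{-2}$. So $\langle S\rangle\lesssim a^2$ implies $S\lesssim a$.

Rearranged as in (4.6), $I_3$ is a martingale transform of $u$. By (4.5) its predictable variation is $\lesssim N\cdot knw$. Thus $I_3\lesssim\Xi$.

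Replacing $w$ by $EU_j^2$ changes $I_2$ by at most

$$C\gamma w\sum_{\rm cells}\sum_j|r_{j-1}|\lesssim\gamma w\,(kn/w)^{1/2}(knm/w)^{1/2}=\gamma kn\sqrt m.$$

What remains is a martingale transform over the time blocks, with increments $\sum_cr_{c,j-1}(U_{c,j}^2-EU_{c,j}^2)$. By the Cauchy–Schwarz inequality, their conditional variances are at most $Ckw^2\sum_cr_{c,j-1}^2$. The predictable variation is therefore $\lesssim k^2nmw$. This is at most $C\Xi^2$, because $km/N\asymp m\gamma^2\ll1$.

Combining these estimates with Lemma 4.3 yields

$$k^{3/2}n\ \lesssim\ \Xi+knm/\sqrt w+\gamma kn\sqrt m.$$

Both sides are deterministic, and the right side is $\ll k^{3/2}n$ by (2.1) and (4.3). By the definition of $\lesssim$, the total mass of $\boldsymbol\mu$ tends to zero. □

### 4.2 Brownian representation of the likelihood processes

Let $g\in\mathcal G_n(\eta)$. The interpolation inequality for Hölder norms gives
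$$\|g_i'\|_\infty\le C(k\bar\gamma+k^{1-\beta}n^\eta)\le Ck\bar\gamma.$$
Replace each $g_i$ by its averages over the dyadic intervals of length $2^{-J}$. By Fact 2.2, in both experiments this costs at most

$$C\sqrt n\,k\bar\gamma\,2^{-J}.\tag{4.7}$$

Let $I$ run through the dyadic intervals of levels $\nu=0,\dots,J-1$, where level $\nu$ means $|I|=2^{-\nu}$. Let $\psi_I$ be $+1$ on the right half of $I$, $-1$ on the left half, and $0$ elsewhere. The first $J$ binary digits of $z_i$ are now sufficient, and we identify $z_i$ with them. In $E_{1,n}$ the variables $Y_{I,i}=\int\psi_I\,dy_i$ are sufficient. The likelihood ratios are

$$\Lambda_0=\prod_{I,i}\big(1+\theta_{I,i}\psi_I(z_i)\big),\qquad\Lambda_1=\prod_{I,i}\exp\big(\mu_{I,i}Y_{I,i}-\tfrac12|I|\mu_{I,i}^2\big),$$

where $\theta_{I,i}=\int g_i\psi_I/\int_Ig_i$ and $\mu_{I,i}=|I|^{-1}\int g_i\psi_I$. We have

$$\theta_{I,i}=\mu_{I,i}+O(\bar\gamma^2),\qquad|\mu_{I,i}|\le C\bar\gamma\min(1,k|I|),\qquad|\mu_{I,i}-\mu_{I,j}|\le n^\eta(|i-j|/n)^\alpha.\tag{4.8}$$

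A *passage* is a Brownian path $B$ run until its exit time $e$ from $]-1,1[$. It is the product of a fair sign and an independent *shape* ending at $+1$. The time $e$ has mean one and an exponential tail. By Itô's formula, $1+\theta B(e)$ is the stochastic exponential of

$$\int_0^e\frac{\theta}{1+\theta B(u)}\,dB(u),\tag{4.9}$$

and the integrand is $\theta+O(\theta^2)$.

Both constructions below use independent Brownian motions for the different levels, on a space with probability $\mathbb P$. The digits of the $z_i$ are signs of passages. The filtration at each level contains all coarser levels at time zero. The factors of $\Lambda_0$ and $\Lambda_1$ will be stochastic exponentials, with bounded integrands $p$ and $\tilde p$ respectively.

Put $\mathbb P_g=\Lambda_0\mathbb P$ and $\mathbb Q_g=\Lambda_1\mathbb P$, and let $\mathbb E_g$ be expectation under $\mathbb P_g$. The factors of finer levels integrate to one. So Girsanov's theorem applies level by level, and Pinsker's inequality gives

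$$\|\mathbb P_g-\mathbb Q_g\|^2\le2\,\mathbb E_g\log\frac{\Lambda_0}{\Lambda_1}=\sum\mathbb E_g\int_0^\infty|p-\tilde p|^2du,\tag{4.10}$$

where the sum is over the Brownian motions. As $\Lambda_0$ depends on $z$ only, the shapes keep their law under $\mathbb P_g$ and remain independent of $z$.

### 4.3 A nonanticipating coupling

**Proof of Theorem 2.4(i):** By (2.2) there is an integer $d$ with $k\sqrt D\ll d\ll m$. It will be the delay between input and output. Take $2^J\asymp dn^{-2\eta}$. For small $\eta$ the cost (4.7) tends to zero, and for large $n$

$$b_I:=\big\lfloor dn^{-\eta}\min(d|I|,1/\bar\gamma)\big\rfloor\ge4d.$$

*The two clocks.* Attach an independent Brownian motion $B_I$ to each $I$. Starting at time $d|I|$, cut it into successive passages. Generate $z_1,z_2,\dots$ by descending the dyadic tree, using at each visited interval the sign of its first unused passage. Under $\mathbb P$ the $z_i$ are independent and uniform.

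Let $\sigma_I(i)$ be the time reached on $B_I$ after $i$ observations, with $\sigma_I(0)=d|I|$. Omit the subscript $I$. Put $\tilde\sigma(i)=\sigma(i)-(i+d)|I|$ for $i\ge0$, and $\tilde\sigma(i)=0$ for $i<0$.

Let $\omega=-1$ if the input is $z$, and $\omega=1$ if the input is $Y$. Define a second clock by $\tau(0)=(1+\omega)d|I|$ and

$$\tau(i)-\tau(i-1)=|I|+b^{-1}\big[\tilde\sigma(i-b)-\tilde\sigma(i-2b)\big].\tag{4.11}$$

This rule is used if $i>b$, if $\sigma(i-b)\le\tau(i-1)$, and if the bracket is at most $d|I|/2$ in absolute value. Otherwise the increment is $|I|$.

The $\sigma(i)$ are stopping times, because the visits to $I$ are determined by the coarser levels. Hence the $\tau(i)$ are stopping times, and $\tau(i)$ is known at time $\tau(i-1)$. By the strong Markov property and scaling, the variables

$$Y_{I,i}=\Big(\frac{|I|}{\tau(i)-\tau(i-1)}\Big)^{1/2}\big(B_I(\tau(i))-B_I(\tau(i-1))\big)$$

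are independent $N(0,|I|)$ under $\mathbb P$, jointly in $I$ and $i$. They are also independent of the rescaled bridges over these intervals and of the paths before $\tau(0)$.

The integrand $p$ is given on $]\sigma(i-1),\sigma(i)]$ by (4.9) with $\theta=\theta_{I,i}$. On $]\tau(i-1),\tau(i)]$ we have

$$\tilde p=\mu_{I,i}\Big(\frac{|I|}{\tau(i)-\tau(i-1)}\Big)^{1/2}=\mu_{I,i}\big(1+O(d/b)\big).$$

Both integrands vanish elsewhere.

*The clocks stay close.* Let $\Omega$ be the event that
$$|\tilde\sigma_I(i)-\tilde\sigma_I(j)|\le d|I|/2\quad\text{for all $I$ and all $i,j\le n$ with }|i-j|\le2b_I.$$
Under $\mathbb P_g$, the increments of $\sigma_I$ are independent. Each is distributed as $1_I(z_i)$ times an independent exit time. The mean of $\tilde\sigma(i)-\tilde\sigma(j)$ is at most $2b\bar\gamma|I|\le2n^{-\eta}d|I|$ in absolute value. Bernstein's inequality bounds the probability of one violation by

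$$2\exp\big(-c\min(d^2|I|/b,\ d|I|)\big)\le2\exp(-cn^\eta).$$

So $\mathbb P_g(\Omega^c)$ decreases faster than any power of $n$.

On $\Omega$ we have, by induction,

$$\tau(i)=(i+d+\omega d)|I|+\frac1b\sum_{i-2b<j\le i-b}\tilde\sigma(j).$$

Indeed, this is clear for $i\le b$. For $i>b$, the formula at $i-1$ gives $\tau(i-1)-\sigma(i-b)\ge(b-1-3d/2)|I|\ge0$, so that (4.11) is used at step $i$. Consequently, on $\Omega$,

$$\tfrac12d|I|\le\omega\big(\tau_I(i)-\sigma_I(i)\big)\le\tfrac32d|I|\qquad\text{for all }I\text{ and }0\le i\le n.\tag{4.12}$$

*The likelihoods are close.* The increments of $\tau$ are at least $|I|/2$. So on $\Omega$ the intervals $]\sigma(i-1),\sigma(i)]$ and $]\tau(j-1),\tau(j)]$ meet only if $|i-j|\le3d+1$. On their intersection, (4.8) and the choice of $b$ give

$$|p-\tilde p|\le Cn^\eta\big(\bar\gamma^2+(d/n)^\alpha+k\bar\gamma/d\big).$$

The times covered by both clocks have total length at most $2n|I|$. Those covered by only one have length at most $3d|I|$, and there $|p-\tilde p|\le C\bar\gamma$.

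The event $\Omega^c$ contributes $o(1)$ to (4.10). This follows from the Cauchy–Schwarz inequality, since $\sigma(n)+\tau(n)$ has polynomially bounded second moment. As $\sum_I|I|=J$, we obtain

$$\|\mathbb P_g-\mathbb Q_g\|^2\le C\ell n^{6\eta}\Big(n\gamma^4+(d/m)^{2\alpha}+k^2D/d^2+d\gamma^2\Big)+o(1).$$

For small $\eta$ this tends to zero uniformly in $g$. In particular $\mathbb Q_g(\Omega^c)\to0$.

*The kernels.* Let $\omega=-1$. Take the shapes and the paths before $\sigma_I(0)$ as auxiliary randomness. Together with $z_1,\dots,z_i$, they determine $\tau_I(i)$ and the path $B_I$ up to $\sigma_I(i)$. Output $Y_{I,i}$ if $\tau_I(i)\le\sigma_I(i)$, and zero otherwise. This defines a nonanticipating kernel $K$. By (4.12) its output equals $Y$ on $\Omega$.

Let $L$ be the conditional law of $z$ given $Y$ under $\mathbb P$. It is also the conditional law under $\mathbb Q_g$. So the norm in (1.1) is at most $2\mathbb P_g(\Omega^c)+\|\mathbb P_g-\mathbb Q_g\|$.

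Now let $\omega=1$. Take the rescaled bridges and the paths before $\tau_I(0)$ as auxiliary randomness. Suppose $z_1,\dots,z_{i-1}$ have been read from the paths up to the times $\tau_I(i-1)$. Then all $\tau_I(i)$ are known, and the inputs $Y_{I,i}$ extend the paths to these times. Read $z_i$ if the required passages are complete. Otherwise output a fixed value from then on. This kernel is nonanticipating, and by (4.12) its output equals $z$ on $\Omega$.

As reverse kernel take the conditional law of $Y$ given $z$. The norm in (1.1) is then at most $2\mathbb Q_g(\Omega^c)+\|\mathbb P_g-\mathbb Q_g\|$. □

### 4.4 A coupling which looks ahead

**Proof of Theorem 2.4(ii):** Take $2^J\asymp n$, so that (4.7) tends to zero. At each level $\nu$ we now run $n$ Brownian motions $B=(B_1,\dots,B_n)$ in parallel. The sign of the first passage of $B_i$ gives digit $\nu+1$ of $z_i$. Let $e_i$ be its duration, and let $I_i$ be the interval of level $\nu$ containing $z_i$.

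Fix $\nu$, and equip the functions $f(I,i)$ with the norm $\|f\|^2=\sum_{I,i}|I|f(I,i)^2$. The Gaussian observation at this level is a standard normal vector in this space, shifted by $\mu$. Put

$$(S_uf)_i=1\{u\le e_i\}f(I_i,i),\qquad\pi(u)=\mathbb P(e_1\ge u).$$

By (4.8) and (4.9), $|p(u)-S_u\mu|\le C\sqrt n\,\bar\gamma^2$ in the Euclidean norm.

*Approximation spaces.* Let $a_j=\gamma n^{-j\eta}$, and let $r$ be the least integer with $a_r\le n^{-1/2-2\eta}$. It does not depend on $n$. For $1\le j\le r$, divide the unit square into dyadic rectangles with sides of order $a_j^{1/\alpha}$ in time and $a_j^{1/\beta}$ in the sample variable. Let $\mathcal V_j$ consist of the functions which on each rectangle are constant in $i/n$ and polynomial of degree less than $\beta$ in the left endpoint of $I$.

These spaces are nested, and $\dim\mathcal V_r\le Ca_r^{-1/\alpha-1/\beta}\ll n$ for small $\eta$. For polynomials of fixed degree on an equispaced grid, the maximum square is bounded by a constant times the mean square. Hence

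$$\|f\|_\infty^2\le\lambda_j\|f\|^2\quad(f\in\mathcal V_j),\qquad\lambda_j=Cn^{-1}a_j^{-1/\alpha-1/\beta}.$$

As a function of the left endpoint of $I$, $\mu_{I,i}$ is a signed average of translates of $g_i$. Taylor's formula therefore approximates $\mu$ in $\mathcal V_j$ with uniform error $Cn^\eta a_j$. Successive differences, starting from the approximation $0$, give

$$\tilde\mu=f_1+\dots+f_r,\qquad f_j\in\mathcal V_j,\qquad\|f_j\|_\infty\le Cn^{2\eta}a_j,\qquad\|\mu-\tilde\mu\|_\infty\le Cn^{-1/2-\eta}.$$

Replace $\mu$ by $\tilde\mu$ at all levels of the Gaussian experiment. This costs $O(\sqrt J\,n^{-\eta})$, and the projections on $\mathcal V_r$ become sufficient.

*Isometries.* We use the matrix Bernstein inequality [15]. For independent centered symmetric $q\times q$ matrices $M_i$ with $\|M_i\|\le\lambda$ and $\|\sum EM_i^2\|\le v$, it states that

$$P\Big(\Big\|\sum M_i\Big\|>t\Big)\le2q\exp\Big(-\frac{t^2}{2v+2\lambda t/3}\Big).$$

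Fix $u$ and write $\pi=\pi(u)$. Under $\mathbb P_g$, the quadratic form $|S_uf|^2$ on $\mathcal V_j$ is a sum of independent rank one forms of norm at most $\lambda_j$. Its mean lies between $(1\pm\bar\gamma)\pi\|f\|^2$. Apply the inequality with $v=2\pi\lambda_j$ and $t=\ell\sqrt{\pi\lambda_j}+\ell^2\lambda_j$. Except with probability $Cne^{-c\ell^2}$, for every $j$ all singular values of $S_u$ on $\mathcal V_j$ lie within

$$\varepsilon_j=2\big(\bar\gamma+\ell\sqrt{\lambda_j}\big)$$

of $\sqrt\pi$. Let $O^{(j)}:\mathcal V_j\to\mathbb R^n$ be an isometric polar factor of this restriction. On the event just described, $\|S_u-\sqrt\pi\,O^{(j)}\|_{\mathcal V_j}\le\varepsilon_j$.

We combine the $O^{(j)}$ into one isometry $O_u$ on $\mathcal V_r$. Start with $O_u=O^{(1)}$ on $\mathcal V_1$. Suppose $O_u$ is defined on $\mathcal V_j$, and let $\delta=\|O_u-O^{(j+1)}\|_{\mathcal V_j}$. On $\mathcal V_{j+1}\ominus\mathcal V_j$, project $O^{(j+1)}$ onto $(O_u\mathcal V_j)^\perp$, and then take an isometric polar factor with values in that space. Each of these two operations changes the map by at most $\delta$. So the extension is within $3\delta$ of $O^{(j+1)}$ on $\mathcal V_{j+1}$. Since $r$ is fixed and the $\varepsilon_j$ increase, on the same event

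$$\|S_u-\sqrt\pi\,O_u\|_{\mathcal V_j}\le C\varepsilon_j,\qquad j=1,\dots,r.\tag{4.13}$$

The isometry $O_u$ is a function of $S_u$, which takes finitely many values. It is thus predictable and does not depend on $g$.

*The coupling.* Put
$$Y=\int_0^\infty\sqrt{\pi(u)}\,O_u^*\,dB(u).$$
Its quadratic variation is deterministic, and $\int\pi=1$. So under $\mathbb P$ the vector $Y$ is standard normal in $\mathcal V_r$ and independent of the coarser levels. Its likelihood ratio has integrand $\tilde p(u)=\sqrt{\pi(u)}\,O_u\tilde\mu$.

We have $a_j\sqrt{n\lambda_j}\le C\sqrt n\,\gamma^2$. Hence (4.13) implies

$$|p(u)-\tilde p(u)|\le C\Big(\sqrt n\,\bar\gamma^2+n^{-\eta}+\sum_j\varepsilon_j\|f_j\|\Big)\le C\big(n^{-\eta}+\ell n^{3\eta}\sqrt n\,\gamma^2\big).$$

For small $\eta$ this is $\ll1$. Use it for $u\le\ell^2$, together with $|p-\tilde p|^2\le Cn$ on the exceptional event. For $u>\ell^2$ use $\mathbb E_g|p-\tilde p|^2\le Cn\pi(u)$ and the exponential decay of $\pi$. After summation over the $O(\ell)$ levels, (4.10) tends to zero uniformly in $g$. The two conditional laws under $\mathbb P$ are the required kernels. □
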